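# Convergence of batch gradient learning with unsmoothed $L_r$ regularization to a random jump process

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient training with an $L_r$ penalty, $0<r<1$, makes small weights oscillate, and the usual remedy is to smooth the penalty. We ask whether a vanishing learning rate can do the same job. It can if and only if $r\ge(3-\sqrt5)/2$. In that range the weights follow the gradient flow and stay at zero once they reach it. Below it, the deterministic iteration converges in law to a *random* process, in which Poisson jumps independent of the initial weights expel every weight from zero. In this limit no weight is pruned. The results hold for any data and any number of interacting weights. We also find the exact order of the oscillation at and above the threshold, and the order of the smoothing width that restores pruning below it.

**Keywords:** Feedforward neural networks, $L_r$ regularization, Smoothing, Jump process, Convergence

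## Background

Penalties $\lambda\sum_k|w_k|^r$ with $0<r<1$ are used to drive unnecessary weights to zero. The exponent $1/2$ is often treated as representative of the family (Xu et al. 2010). Smaller exponents are attractive because they approximate the number of nonzero weights more closely (Nakhleh and Nowak 2025).

The derivative of such a penalty is unbounded, so gradient training oscillates near zero (Wu et al. 2014; Outmezguine and Levi 2024). Fan, Wu and Zurada (2016) smooth the $L_{1/2}$ penalty on an interval $[-a,a]$, add the adaptive momentum of Shao and Zheng (2011), and prove convergence. They examine the unsmoothed method numerically. This leaves a question: is the oscillation a discretization error that disappears with the learning rate?

For a locally Lipschitz objective, small-step gradient methods track the subgradient flow (Davis et al. 2020; Bianchi et al. 2022). That theory does not apply here. Stochastic behavior of deterministic gradient descent has been obtained by adding a rapidly oscillating term to the objective (Kong and Tao 2020) or an external chaotic signal (Lim et al. 2022). Jump limits are also known for slow variables driven by a separate chaotic map (Chevyrev et al. 2020). In our setting the objective is fixed and nothing is added.

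The closest dynamical results concern one weight and no data. The iteration is then $x\mapsto x-\operatorname{sgn}(x)|x|^{r-1}$, which for $r=0$ is Boole's map (Adler and Weiss 1973). Coates et al. (2022, Theorem B) show that certain interval maps with neutral fixed points and a singularity have a finite absolutely continuous invariant measure exactly when a product of two orders is less than one. For our map that product is $(1-r)(2-r)$, so their criterion predicts the threshold in this special case.

Our main result identifies the limit of the fully coupled training process below the threshold. To our knowledge, no such random limit was known for plain gradient descent on a fixed objective. The proof draws on bounded distortion (Rényi 1957), Poisson excursions (Itô 1972), multiparameter time changes (Kurtz 1980) and the integral inequality of Young (1936).

The next section defines the algorithms and their limits. The theorems are in "Convergence results" and are illustrated in "Examples". After "Conclusions", the "Appendix" gives the proofs.

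## Batch gradient method with $L_r$ regularization and its limits

### Unsmoothed and smoothed algorithms

For samples $\{\xi^j,O^j\}_{j=1}^J$, the square error of a network with $p$ inputs and $q$ hidden nodes is
$$\mathcal L(W)=\frac12\sum_{j=1}^J\Big(O^j-g\Big(\sum_{i=1}^q w_{i0}\,g\Big(\sum_{k=1}^p w_{ik}\xi_k^j\Big)\Big)\Big)^2 .$$
Relabel the weights as $W=(w_1,\dots,w_d)$, and write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. With $E(W)=\mathcal L(W)+\lambda\sum_k|w_k|^r$ and $\lambda>0$, the unsmoothed method is
$$w_k^{n+1}=w_k^n-\eta\lambda r\operatorname{sgn}(w_k^n)|w_k^n|^{r-1}-\eta\,\mathcal L_{w_k}(W^n).\tag{1}$$
The middle term is read as $0$ if $w_k^n=0$.

The smoothed error $E^a$ replaces $|w_k|^r$ by $f(w_k)^r$, where
$$f(x)=|x|\quad(|x|\ge a),\qquad f(x)=-\frac{x^4}{8a^3}+\frac{3x^2}{4a}+\frac{3a}8\quad(|x|<a).$$
Thus $f\ge 3a/8$, $|f'|\le1$ and $xf'(x)\ge0$. The algorithm BGSAM of Fan et al. groups the weights into blocks. If $\Delta^n$ and $e^n$ are the parts of $W^{n+1}-W^n$ and $\nabla E^a(W^n)$ in one block, then
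$$\Delta^n=-\eta e^n+\alpha^n\Delta^{n-1},\qquad \alpha^n=\alpha\,\frac{\max(0,-\eta e^n\cdot\Delta^{n-1})}{|\Delta^{n-1}|^2}.\tag{2}$$
Here $0\le\alpha<1$, $0/0=0$, and $\Delta^{-1}$ is arbitrary.

### Absorbed flow and kicked flow

Put
$$\mu=2-r,\qquad \nu=\frac1{1-r},\qquad\gamma=\frac\nu\mu,\qquad r_*=\frac{3-\sqrt5}2\approx0.382 .$$
Then $\mu=1+1/\nu$, and $\nu<\mu$ exactly when $r<r_*$.

In the **absorbed flow**, each weight obeys $\dot w_k=-E_{w_k}(W)$ until it reaches zero, and then stays there. This flow is unique, since it solves a locally Lipschitz equation between at most $d$ absorption times.

For the second flow, take a Poisson process of points $(l,y)\in(0,\infty)\times\mathbb R$ with intensity $dl\,|y|^{-1-\nu}dy$. Its values $y$, ordered by $l$, form a *Poisson list*. The successive entries with $|y|>\delta$ are independent with law
$$Q_\delta(dy)=\tfrac\nu2\,\delta^\nu|y|^{-1-\nu}\mathbf 1_{|y|>\delta}\,dy .$$
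The list of weight $k$ is $w_k^0$ followed by a Poisson list. These $d$ Poisson lists are independent of each other and of $W^0$.

A **kicked flow** on $[0,T)$, $T\le\infty$, is a right-continuous, locally bounded path $W(t)$ such that for every $k$:

**(K1)** The set $\{t:w_k(t)\ne0\}$ has full measure and is a disjoint union of intervals $[t',t'')$, called *excursions*. On each, $w_k$ is locally absolutely continuous and $\dot w_k=-E_{w_k}(W)$ almost everywhere. Moreover $w_k(t''-)=0$ unless $t''=T$.

**(K2)** The starting values $w_k(t')$, in chronological order, form an initial segment of the list of weight $k$.

Infinitely many excursions can occur in finite time, and each affects the other weights. Uniqueness therefore needs proof.

## Convergence results

We use two assumptions.

**(A1)** $\mathcal L\in C^3(\mathbb R^d)$ and $\|\nabla\mathcal L(W)\|\le G_0(1+\|W\|)$ for some $G_0$.

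**(A2)** $W^0$ has a probability density that does not depend on $\eta$.

The network satisfies (A1) for all data if $g\in C^3$ and $g,g'$ are bounded, as for the logistic function and $\tanh$. No other property of $\mathcal L$ is used. Write $W_\eta(t)=W^{\lfloor t/\eta\rfloor}$.

**Theorem 1.** *Assume (A1), (A2) and $0<r<r_*$, and let $W^n$ be generated by (1).*

*(i) Almost surely there is exactly one kicked flow $W(t)$ on $[0,\infty)$.*

*(ii) For all $t_1,\dots,t_m\ge0$, the vector $(W_\eta(t_1),\dots,W_\eta(t_m))$ converges in law to $(W(t_1),\dots,W(t_m))$ as $\eta\to0$.*

*(iii) For each $t$, almost surely no coordinate of $W(t)$ is zero. Hence*
$$\lim_{\delta\to0}\limsup_{\eta\to0}\mathbb P\Big(\min_k|w_k^{\lfloor t/\eta\rfloor}|\le\delta\Big)=0 .$$

Fix $T>0$. Let $M_k$ be the largest value of $|w_k^n|$ from the first sign change of $w_k$ up to step $T/\eta$, with $M_k=0$ if there is no such change.

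**Theorem 2.** *Assume (A1), (A2) and $r_*\le r<1$, and let $W^n$ be generated by (1).*

*(i) For each $t$, $W_\eta(t)$ converges in probability to the absorbed flow at time $t$.*

*(ii) Put $A_\eta=\eta^{1/\mu-1/\nu}$ if $r>r_*$, and $A_\eta=(\log(1/\eta))^{-1/\nu}$ if $r=r_*$. Then, for every $T'<T$,*
$$\lim_{h\to\infty}\limsup_{\eta\to0}\mathbb P(M_k>hA_\eta)=0,$$
$$\lim_{h\to0}\limsup_{\eta\to0}\mathbb P\big(M_k\le hA_\eta,\ w_k\text{ changes sign by step }T'/\eta\big)=0 .$$

**Theorem 3.** *Let $W^n$ be generated by (2).*

*(i) Let $0<r<1$ and $0\le\alpha<1$, and suppose $\|\nabla\mathcal L(W^n)\|\le G$ throughout training. Put $B=2\sqrt d\,\eta\,(G+\lambda r(3a/8)^{r-1})$ and assume $\lambda r(a+2B)^{r-1}\ge G$. Once a weight enters $[-a,a]$ or changes sign, its modulus stays at most $a+2B$.*

*(ii) Assume (A1), (A2), $r<r_*$ and $\alpha=0$, and let $a\to0$ with $\eta$. If $a/\eta^\nu\to\infty$, then $W_\eta$ converges to the absorbed flow as in Theorem 2(i). If $a/\eta^\nu\to0$, it converges to the kicked flow as in Theorem 1(ii).*

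## Examples

The entries below follow from the theorems and are not simulations. They apply to any data set, including the parity problem.

| $r$ | Limit of (1) | Behavior after a weight first changes sign |
|---|---|---|
| $1/2$ | absorbed flow | largest oscillation of order $\eta^{1/6}$ |
| $2/5$ | absorbed flow | largest oscillation of order $\eta^{1/40}$ |
| $r_*$ | absorbed flow | largest oscillation of order $(\log(1/\eta))^{-0.618\ldots}$ |
| $1/3$ | kicked flow | jumps of order one and no pruning |

For $r=1/3$, smoothing with $\eta^{3/2}\ll a\ll1$ restores pruning, while $a\ll\eta^{3/2}$ leaves the limit unchanged.

## Conclusions

A vanishing learning rate replaces smoothing exactly when $r\ge r_*$. Below $r_*$, the small-step limit of gradient training is random even when the initial weights are given. In this respect $L_{1/2}$ is not representative of the $L_r$ family.

Adaptive momentum is covered only by Theorem 3(i). We have not determined the limit of the unsmoothed method with $\alpha>0$, or the limit when $a$ is comparable to $\eta^\nu$.

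## Appendix

Fix $T<\infty$ and put $N=\lfloor T/\eta\rfloor$ and $\epsilon=(\eta\lambda r)^{1/\mu}$. The rate $\eta$ is small, and the positive constants $c,C$ do not depend on it. The symbol $\asymp$ denotes two-sided bounds with such constants.

We make two reductions. First, we take the density of $W^0$ proportional to $\exp(-\sqrt{1+|W|^2})$. Statements about vanishing probabilities pass to any other density by absolute continuity. Convergence in law jointly with $W^0$ passes too, by approximating the ratio of densities in $L^1$ with bounded continuous functions.

Second, in (1) and in both flows we replace $\nabla\mathcal L$ by $b=\chi\nabla\mathcal L$. Here $0\le\chi\le1$ is smooth, equals $1$ for $\|W\|\le R$, and vanishes for $\|W\|\ge2R$. Constants may depend on $R$. Step 1 removes this cutoff.

For a fixed $k$, let $\tau_1<\tau_2<\cdots$ be the times $n$ with $w_k^{n-1}w_k^n<0$. Call $Y_i=w_k^{\tau_i}$ a *kick*. Put $D_i=\tau_{i+1}-\tau_i\le\infty$ and $K=\#\{i:\tau_i\le N\}$.

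Choose $\delta_0>0$ with $\lambda r\delta_0^{r-1}\ge2\sup\|b\|$. For $\delta\le\delta_0$, equation (1) gives two descent estimates.

**(D1)** If $0<|w_k^n|\le\delta$, the weight moves toward zero by at least $\frac12\epsilon^\mu\delta^{r-1}$. So its modulus decreases until the next kick, which occurs within $m(\delta)=\lceil2(\delta/\epsilon)^\mu\rceil$ steps.

**(D2)** If $|w_k^n|\ge\delta$, it moves by at most $2\epsilon^\mu\delta^{r-1}$. So if $|w_k^n|>2\delta$, no kick occurs within $\frac12(\delta/\epsilon)^\mu$ steps.

**Lemma 1.** *Let $n\le N$, and prescribe the open orthants containing $W^0,\dots,W^{n-1}$. On this event, $W^0,\dots,W^{n-1}$ are $C$-Lipschitz functions of $W^n\in\mathbb R^d$, and $W^n$ has a positive density $p_n$ on $\mathbb R^d$ with $\|\nabla\log p_n\|\le C/\epsilon$.*

*Proof.* Let $\phi(w)=w-\epsilon^\mu\operatorname{sgn}(w)|w|^{r-1}$. It maps each open half-line onto $\mathbb R$, and $\phi'=1+(1-r)(\epsilon/|w|)^\mu\ge1$. Since $|\phi''|=\mu(\phi'-1)/|w|$ and $|w|\phi'\ge(1-r)\epsilon$,
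$$|\phi''|/\phi'\le(C/\epsilon)(\phi'-1).\tag{3}$$

The iteration is $w_k^{j+1}=\phi(w_k^j)-\eta b_k(W^j)$. By the contraction principle it maps each orthant bijectively onto $\mathbb R^d$. Its derivative is $P_j(I-\eta P_j^{-1}Db(W^j))$, where $P_j=\operatorname{diag}(\phi'(w_k^j))$. Hence each inverse branch is a $C^2$ diffeomorphism with Lipschitz constant $1+C\eta$. This proves the first claim. It also shows that almost surely no iterate has a zero coordinate.

Let $v^j$ be the derivative of $W^j$ as $W^n$ moves in a unit direction. Then $\|v^j\|\le C$ and $v_k^{j+1}=\phi'(w_k^j)v_k^j+O(\eta)$, so
$$(\phi'(w_k^j)-1)|v_k^j|\le|v_k^{j+1}|-|v_k^j|+C\eta .$$
Summing and using (3) gives
$$\sum_{j<n}\sum_k\frac{|\phi''(w_k^j)|}{\phi'(w_k^j)}|v_k^j|\le\frac C\epsilon.\tag{4}$$
By change of variables,
$$\log p_n=\log p_0(W^0)-\sum_{j,k}\log\phi'(w_k^j)-\sum_j\log\det\big(I-\eta P_j^{-1}Db(W^j)\big).$$
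The first term has bounded derivative, and (4) bounds the derivative of the second. The $j$th summand of the third has derivative at most $C\eta(1+\sum_k|\phi''/\phi'|(w_k^j)|v_k^j|)$, so (4) applies again. □

**Lemma 2.** *Put $m_0=\lfloor\frac12(\delta_0/\epsilon)^\mu\rfloor\asymp N$ and $S(m)=\sum_{l=1}^ml^{-\gamma}$. Conditionally on $\tau_1,\dots,\tau_i$ with $\tau_i\le N$, for $u\ge0$ and integers $1\le m\le m_0$,*
$$\mathbb P(|Y_i|>u\epsilon)\asymp(1+u)^{-\nu},\qquad\mathbb P(D_i>m)\asymp m^{-\gamma},\qquad\mathbb E\min(D_i,m)\asymp S(m).$$
*Moreover, $\mathbb EK\le C\Lambda$, where $\Lambda=N/S(N)$.*

*Proof.* Condition on the orthants of $W^0,\dots,W^n$, with $n<N$, and set $x=|w_k^n|/\epsilon$. By Lemma 1, the density of $x$ varies by a bounded factor on $(0,2]$. Also
$$z:=-\operatorname{sgn}(w_k^n)\,w_k^{n+1}/\epsilon=x^{r-1}-x+O(\eta/\epsilon),$$
and $\eta/\epsilon\to0$. The roots of $x^{r-1}-x=u\pm1$ lie in $(0,2]$ and are $\asymp(1+u)^{-\nu}$. Hence $\mathbb P(z>u)\asymp(1+u)^{-\nu}\mathbb P(z>0)$. A kick occurs exactly when $z>0$, so summing over the compatible orthant sequences gives the first estimate.

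By (D1) and (D2),
$$\{|Y_i|>2\epsilon(2m)^{1/\mu}\}\subset\{D_i>m\}\subset\{|Y_i|>\epsilon(m/2)^{1/\mu}\}.$$
This gives the second estimate, and summation gives the third. Finally, take expectations in $\sum_{i\le K}\min(D_i,m_0)\le N+m_0$ to get $cS(m_0)\,\mathbb EK\le N+m_0$. □

For each weight, list its kicks up to time $N$ and append an independent Poisson list. Let $Y_{k,i}^\delta$ be the $i$th entry of modulus greater than $\delta$ in the combined list of weight $k$.

**Lemma 3.** *For fixed $\delta>0$, the family $(W^0,(Y^\delta_{k,i})_{k,i})$ converges in law, as $\eta\to0$, to an independent family in which each $Y^\delta_{k,i}$ has law $Q_\delta$.*

*Proof.* Call a kick *large* if its modulus exceeds $\delta$. By (D2), at most $C_\delta$ large kicks occur by time $N$. A large kick $w_k^{n+1}$ requires
$$|w_k^n|\le\varrho:=(2\eta\lambda r/\delta)^\nu=o(\eta).$$

An *$(n,k)$-fiber* is the set of trajectories with $|w_k^n|\le\varrho$, with prescribed orthants for $W^0,\dots,W^{n-1}$, and with prescribed $w_j^n$ for $j\ne k$. Since $\varrho=o(\epsilon)$, Lemma 1 shows that on a fiber $x=w_k^n/\varrho$ has conditional density $\frac12+o(1)$ on $[-1,1]$. Moreover,
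$$w_k^{n+1}=-\tfrac\delta2\operatorname{sgn}(x)|x|^{r-1}+O(\eta).$$
Thus, uniformly over fibers, the law of $w_k^{n+1}$ given that it is a large kick tends to $Q_\delta$. Along a fiber, $W^0,\dots,W^n$ and the $w_j^{n+1}$ with $j\ne k$ vary by at most $C\varrho$.

Let $\mathcal B$ be the event that some kick up to time $N$ has modulus within $C\varrho$ of $\delta$. The preceding paragraph, applied with $\delta/2$, gives $\mathbb P(\mathcal B)\le o(1)\,C_{\delta/2}$, because $Q_{\delta/2}$ has no atoms.

Take bounded Lipschitz functions $\psi_0$ and $\psi_{k,i}$ with $\int\psi_{k,i}\,dQ_\delta=1$, all but finitely many identically $1$. It suffices to prove
$$\mathbb E\Big[\psi_0(W^0)\prod_{k,i}\psi_{k,i}(Y^\delta_{k,i})\Big]-\mathbb E\psi_0(W^0)\to0.\tag{5}$$
Integrate out the appended entries, order the large kicks lexicographically by $(n,k)$, and telescope the product. The left side of (5) becomes
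$$\sum_{n<N}\sum_k\mathbb E\big[\Pi_{n,k}\,(\psi_{k,I}(w_k^{n+1})-1);\ w_k^{n+1}\text{ is a large kick}\big].$$
Here $\Pi_{n,k}$ is $\psi_0(W^0)$ times the factors from earlier large kicks, and $I-1$ counts the earlier large kicks of weight $k$.

Consider a fiber on which the times and coordinates of the earlier large kicks do not vary. There $I$ is constant and $\Pi_{n,k}$ varies by $O(\varrho)$. Its contribution is $o(1)$ times its probability of a large kick, so all such fibers contribute $o(1)C_\delta$. Every other fiber lies in $\mathcal B$, and these contribute at most $CC_\delta\mathbb P(\mathcal B)$. This proves (5). □

Call a list *regular* if its entries are distinct and nonzero, infinitely many exceed $1$ in modulus, and for every $s>\nu$ the sum of $|y|^s$ over the entries preceding any given entry is finite. Our lists are almost surely regular, since $\int_0^1y^{s-1-\nu}dy<\infty$.

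**Lemma 4.** *Let $r<r_*$. For regular lists, and with any $C^2$ field $b$ in place of $\nabla\mathcal L$, there is at most one kicked flow.*

*Proof.* Suppose two kicked flows $W,\tilde W$ agree on $[0,t_0)$. They have used the same entries before $t_0$, and an excursion with nonzero left limit at $t_0$ continues in both. For any other weight, (K1) and (K2) force its value at $t_0$ to be the first unused entry if there is one, and zero if there is none. So $W(t_0)=\tilde W(t_0)$. Shift $t_0$ to $0$. It suffices to prove agreement on some $[0,\kappa]$. Below, $o(1)$ refers to $\kappa\to0$.

*Variation norms.* Fix $s\in(\nu,\mu)$. Then $1<s<2$ and
$$\frac1s+\frac1{\nu s}=\frac\mu s>1.\tag{6}$$
On $[0,\kappa]$ define
$$\|u\|_s=\sup|u|+\sup_{\text{partitions}}\Big(\sum_i|u(t_{i+1})-u(t_i)|^s\Big)^{1/s}.$$
This norm is submultiplicative, and $\|u\|_{\nu s}\le\|u\|_s$. Under (6), the inequality of Young (1936) states that for continuous $U$,
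$$\Big\|\int_0^\cdot A\,dU\Big\|_s\le C\|A\|_{\nu s}\|U\|_s,\tag{7}$$
with $C$ depending only on the exponents.

*Time changes.* Let $Z=\{k:w_k(0)=0\}$ and $\langle w\rangle=\operatorname{sgn}(w)|w|^{1/\nu}$. Near time $0$, the weights outside $Z$ are Lipschitz and bounded away from zero. For $k\in Z$, on each excursion,
$$\frac d{dt}|w_k|^\mu=-F_k(W),\qquad F_k(W)=\mu\big(\lambda r+\langle w_k\rangle b_k(W)\big)=\mu\lambda r+o(1).$$
Let $X_k$ be the concatenation, over the unused entries $y$ in order, of the arcs
$$u\mapsto\operatorname{sgn}(y)(|y|^\mu-u)^{1/\mu},\qquad0\le u<|y|^\mu,$$
with value zero at all remaining points. The excursions have full measure, so $w_k=X_k\circ\theta_k$, where $\theta_k(t)=\int_0^tF_k(W)$. Likewise $\tilde w_k=X_k\circ\tilde\theta_k$.

Each arc is monotone, and at most two increments of a partition have exactly one endpoint in it. Therefore
$$\|w_k\|_s^s+\|\langle w_k\rangle\|_{\nu s}^{\nu s}\le C\sum|y|^s=o(1)\qquad(k\in Z),\tag{8}$$
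where the sum is over entries begun by time $\kappa$. It tends to zero by regularity, since each such entry begins at a positive time. The same bound holds on $[0,2\kappa]$.

For $k\in Z$, put $\sigma_k=\tilde\theta_k^{-1}\circ\theta_k$ and $h_k=\sigma_k-\mathrm{id}$. Then $\tilde w_k\circ\sigma_k=w_k$, and
$$\dot h_k=F_k(W)/F_k(\tilde W\circ\sigma_k)-1=o(1).$$
For $k\notin Z$, put $\sigma_k=\mathrm{id}$ and $h_k=\tilde w_k-w_k$. All $h_k$ are Lipschitz and vanish at $0$. We show that $H=\sum_k\|h_k\|_s$ is zero.

Let $\Delta_{kj}=\tilde w_j\circ\sigma_k-w_j$. For $k\in Z$ we have $\Delta_{kk}=0$, so the nonsmooth factor $\langle w_k\rangle$ need not be differentiated. Taylor's formula gives, for every $k$,
$$\dot h_k=\sum_jA_{kj}\Delta_{kj}+O\Big(\sum_j\Delta_{kj}^2\Big).\tag{9}$$
Here $A_{kj}=-\mu\langle w_k\rangle\partial_jb_k(W)/F_k(W)$ for $k\in Z$, and $A_{kj}=-\partial_jE_{w_k}(W)$ otherwise. By (8), $\|A_{kj}\|_{\nu s}\le C$.

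*Estimating (9).* If $j\notin Z$, then $|\Delta_{kj}|\le CH$, so its terms contribute at most $C\kappa H$ to $\|h_k\|_s$.

If $j\in Z$, then $\Delta_{kj}=w_j\circ\pi-w_j$, where $\pi=\sigma_j^{-1}\circ\sigma_k=\mathrm{id}+\zeta$ and $\sup|\zeta|=o(\kappa)$. We have $\zeta=(\sigma_k-\mathrm{id})-h_j\circ\pi$. The map $\pi$ is increasing and exceeds $\kappa$ by at most $\sup|\zeta|$, while $h_j$ has Lipschitz constant $o(1)$. Thus $\|\zeta\|_s\le2H+o(1)\|\zeta\|_s$, and so $\|\zeta\|_s\le4H$.

For the quadratic term, cut $[0,\kappa]$ into pieces of length $\sup|\zeta|$ (if $\zeta=0$ there is nothing to prove). On each piece, $|\Delta_{kj}|$ is at most the oscillation of $w_j$ over that piece and its two neighbors. Since $s<2$, (8) gives
$$\int_0^\kappa\Delta_{kj}^2\,dt\le o(1)\sup|\zeta|\le o(1)H .$$

For the linear term, put
$$U(t)=\int_t^{\pi(t)}w_j=\zeta(t)\int_0^1w_j(t+u\zeta(t))\,du .$$
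Each map $t\mapsto t+u\zeta(t)$ is increasing, so (8) gives $\|U\|_s\le o(1)H$ and $\|w_j\circ\pi\|_s=o(1)$. Since
$$\Delta_{kj}\,dt=dU-(w_j\circ\pi)\,d\zeta,$$
two applications of (7) give $\|\int_0^\cdot A_{kj}\Delta_{kj}\,dt\|_s\le o(1)H$.

Hence $H\le o(1)H$. For small $\kappa$ this forces $H=0$, so $W=\tilde W$ on $[0,\kappa]$. □

We now prove the theorems in five steps.

**Step 1.** *The cutoff can be removed.*

*Proof.* Let $y\ge1$ and $R=(1+y)e^{G_0T}$. Between kicks, $|w_k|$ increases by at most $\eta G_0(1+\|W^n\|)$ per step. So if $\|W^0\|\le y$ and no kick exceeds $y$ in modulus, Gronwall's inequality gives $\|W^n\|\le R$ for $n\le N$. The cutoff then has no effect.

While $|w_k|\ge\frac12$, its steps are at most $C'y\eta$, with $C'$ independent of $y$. So at most $C''y$ kicks exceed $1$ in modulus, with $C''$ also independent of $y$. Lemma 3 with $\delta=1$ gives
$$\limsup_{\eta\to0}\mathbb P(\text{some kick up to time }N\text{ exceeds }y\text{ in modulus})\le dC''y^{1-\nu}.$$
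This tends to zero as $y\to\infty$, because $\nu>1$.

The same bounds apply to the flows. It therefore suffices to prove Theorems 1 and 2 with the cutoff on $[0,T)$. By Lemma 4, the uncut kicked flows obtained from different $R$ and $T$ are consistent. □

**Step 2.** *For $r<r_*$ the kicked flow exists. Moreover, every sequence $\eta\to0$ has a subsequence and a coupling in which, almost surely, $W_\eta(t)\to W(t)$ for all $t<T$ other than the positive starting times of excursions.*

*Proof.* Let $\Gamma_\eta(\delta)$ be the sum, over all weights, of $\eta\sum_{i\le K}D_i\mathbf 1_{|Y_i|\le\delta}$. Since $\gamma<1$, (D1) and Lemma 2 give, for $\delta\le\delta_0/5$,
$$\mathbb E\,\Gamma_\eta(\delta)\le C\eta\Lambda S(m(\delta))\le C(\delta^\mu+\eta)^{1-\gamma}.\tag{10}$$

Let $\delta$ run through a sequence decreasing to zero. The convergence in Lemma 3 is joint over these $\delta$, because each array is obtained from a finer one by an almost surely continuous deletion of entries. Pass to a subsequence along which the $\Gamma_\eta(\delta)$ also converge jointly, and apply Skorokhod's representation theorem. Then almost surely:

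- $W^0$ and all $Y^\delta_{k,i}$ converge to the corresponding entries of regular lists having the law prescribed for the kicked flow;
- $\lim_{\delta\to0}\lim_{\eta\to0}\Gamma_\eta(\delta)=0$, by (10), Fatou's lemma and monotonicity in $\delta$.

Fix such an outcome. For small $\eta$, each entry $y$ of a limiting list corresponds to a discrete excursion or to an appended entry. Take the starting and ending times of that excursion, multiplied by $\eta$ and truncated at $T$. For an appended entry set both equal to $T$. By a diagonal argument, these times converge to some $t'\le t''$ for all entries simultaneously. If $t'<T$, then $t'<t''$ by (D2).

Away from the end of a discrete excursion, (D1) keeps $|w_k|$ bounded below, so its steps are $O(\eta)$. By the Arzelà–Ascoli theorem and another diagonal argument, the weight converges locally uniformly on $(t',t'')$ to a nonvanishing function $w_k$. This function extends continuously to $t'$ with value $y$. If $t''<T$, then (D2) gives $w_k(t''-)=0$. Set $w_k=0$ outside the intervals $[t',t'')$.

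These intervals are disjoint and ordered as in (K2). They have full measure because $\lim_\delta\lim_\eta\Gamma_\eta(\delta)=0$. For each $\delta\le\delta_0$, only finitely many of them start from modulus above $\delta$, and $|w_k|\le\delta$ on the rest. Hence $w_k$ is bounded and right-continuous.

If $w_k(t)=0$, then for small $\eta$ the time $t$ lies either in a discrete excursion of height at most $\delta$, or within $o(1)$ of the end of a larger one. By (D1) and (D2), the discrete weight has modulus at most $2\delta$ there. This proves convergence at the stated times. They include almost all times, so dominated convergence in (1) yields the equation in (K1).

Thus $W$ is a kicked flow. By Lemma 4 it does not depend on the diagonal extractions, and the whole coupled subsequence converges.

Finally, for given regular lists, delete all noninitial entries of modulus at most $\delta$. The resulting flow is built by solving finitely many differential equations. The same compactness argument applies as $\delta\to0$, since a small entry lasts at most $C|y|^\mu$ and $\mu>\nu$. So the kicked flow is a measurable function of the lists, and its law is well defined. □

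**Step 3.** *For fixed $t>0$, almost surely $t$ is interior to an excursion of every weight.*

*Proof.* By Steps 1 and 2 and Lemma 4, the kicked flow exists uniquely on $[0,\infty)$, with or without the cutoff. Call a time *exceptional* if it lacks the stated property. By (K1) and Fubini's theorem, for almost every $u>0$ the time $t+u$ is almost surely not exceptional.

Let $\Phi_u$ be the time-$u$ map of the differential equation, defined on the open set of points whose coordinates stay nonzero during $[0,u]$. It is a diffeomorphism onto its image. With the same Poisson lists, the kicked flow from $\Phi_u(W^0)$ is $W(u+\cdot)$. Our initial density is positive, so $t$ is almost surely not exceptional for almost every initial point in the image of $\Phi_u$. As $u\to0$, these images exhaust the complement of the coordinate hyperplanes. □

Steps 1–3 and Lemma 4 prove Theorem 1.

**Step 4.** *Theorem 2 holds.*

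*Proof.* We have $\Lambda\asymp N$ for $r>r_*$ and $\Lambda\asymp N/\log N$ for $r=r_*$. In both cases $A:=\epsilon\Lambda^{1/\nu}\asymp A_\eta\to0$. By (D1) and Lemma 2, for fixed $h$ and small $\eta$,
$$\mathbb P(M_k>hA)\le C(hA/\epsilon)^{-\nu}\,\mathbb EK\le Ch^{-\nu}.$$

For the lower bound, put $m=m(hA)\asymp h^\mu\Lambda^{1/\gamma}$ and $n_1=\lceil h^{\nu/2}\Lambda\rceil$. Suppose $\eta\tau_1\le T'$ and $M_k\le hA$. Then $D_i\le m$ for all $i\le K$. By Lemma 2, the case $K\ge n_1$ has probability at most
$$(1-cm^{-\gamma})^{n_1}\le\exp(-ch^{-\nu/2}).$$
If $K<n_1$, then $\sum_{i\le\min(K,n_1)}\min(D_i,m)>N-T'/\eta$. By Markov's inequality this has probability at most $Cn_1S(N)/N\le Ch^{\nu/2}$. This proves (ii).

Every sequence $\eta\to0$ now has a subsequence along which all $M_k\to0$ almost surely. Apply the compactness argument of Step 2 to the initial excursion of each weight. Every limit solves the differential equation until absorption and vanishes afterwards, so it is the absorbed flow. This proves (i). □

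**Step 5.** *Theorem 3 holds.*

*Proof.* By (2), $|\Delta^l|\le(1+\alpha)\eta|e^l|\le B$. If $\alpha^l>0$, the component of $\Delta^l$ along $\Delta^{l-1}$ has length $\frac{1+\alpha}\alpha\alpha^l|\Delta^{l-1}|$. So in all cases
$$\alpha^l|\Delta^{l-1}|\le\tfrac12|\Delta^l|.\tag{11}$$

Let $n_0$ be the first time that $w_k$ lies in $[-a,a]$ or changes sign. We prove the bound by induction on $n\ge n_0$. By symmetry assume $w_k^n>a$. Let $j<n$ be the last index with $w_k^j\le a$; then $j\ge n_0-1$.

For $j<l<n$, the induction hypothesis gives $a<w_k^l\le a+2B$. Hence $E^a_{w_k}(W^l)\ge0$ and $\Delta_k^l\le\alpha^l\Delta_k^{l-1}$. Starting from $\Delta_k^j\le|\Delta^j|$, inequality (11) gives $\Delta_k^l\le2^{-(l-j)}|\Delta^l|$. Summing yields $w_k^n\le a+2B$, which proves (i).

For (ii), first let $a/\eta^\nu\to\infty$, so that $\eta a^{r-1}\to0$. Since $\alpha=0$,
$$|w_k^{n+1}|\le\max(|w_k^n|,C\eta a^{r-1})+\eta G_0(1+\|W^n\|).$$
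For each $W^0$, the iterates up to time $N$ are therefore bounded uniformly in $\eta$, and (i) applies with $a+2B\to0$. Before its time $n_0$, each weight obeys (1). The last paragraph of Step 4 gives convergence to the absorbed flow.

Now let $a/\eta^\nu\to0$. In the unsmoothed iteration with cutoff, a visit to $(-a,a)$ before time $N$ produces a kick of modulus at least $\eta\lambda ra^{r-1}-o(1)\to\infty$. By Lemma 3 and the bound on the number of large kicks, this has probability tending to zero. By Step 1, the smoothed and unsmoothed iterations then coincide up to time $N$ with probability tending to one, and Theorem 1 applies. □

## References

Adler RL, Weiss B (1973) The ergodic infinite measure preserving transformation of Boole. Israel J Math 16:263–278

Bianchi P, Hachem W, Schechtman S (2022) Convergence of constant step stochastic gradient descent for non-smooth non-convex functions. Set-Valued Var Anal 30:1117–1147

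Chevyrev I, Friz PK, Korepanov A, Melbourne I (2020) Superdiffusive limits for deterministic fast–slow dynamical systems. Probab Theory Relat Fields 178:735–770

Coates D, Luzzatto S, Mubarak M (2022) Doubly intermittent full branch maps with critical points and singularities. arXiv:2209.12725

Davis D, Drusvyatskiy D, Kakade S, Lee JD (2020) Stochastic subgradient method converges on tame functions. Found Comput Math 20:119–154

Fan Q, Wu W, Zurada JM (2016) Convergence of batch gradient learning with smoothing regularization and adaptive momentum for neural networks. SpringerPlus 5:295

Itô K (1972) Poisson point processes attached to Markov processes. In: Proc Sixth Berkeley Symp Math Statist Probab, vol 3, pp 225–239

Kong L, Tao M (2020) Stochasticity of deterministic gradient descent: large learning rate for multiscale objective function. In: NeurIPS 33

Kurtz TG (1980) Representations of Markov processes as multiparameter time changes. Ann Probab 8:682–715

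Lim SH, Wan Y, Şimşekli U (2022) Chaotic regularization and heavy-tailed limits for deterministic gradient descent. In: NeurIPS 35

Nakhleh J, Nowak RD (2025) Global minimizers of $\ell^p$-regularized objectives yield the sparsest ReLU neural networks. arXiv:2505.21791

Outmezguine NJ, Levi N (2024) Decoupled weight decay for any $p$ norm. arXiv:2404.10824

Rényi A (1957) Representations for real numbers and their ergodic properties. Acta Math Acad Sci Hungar 8:477–493

Shao H, Zheng G (2011) Convergence analysis of a back-propagation algorithm with adaptive momentum. Neurocomputing 74:749–752

Wu W, Fan Q, Zurada JM et al (2014) Batch gradient method with smoothing $L_{1/2}$ regularization for training of feedforward neural networks. Neural Netw 50:72–78

Xu Z, Zhang H, Wang Y, Chang X, Liang Y (2010) $L_{1/2}$ regularization. Sci China Inf Sci 53:1159–1169

Young LC (1936) An inequality of the Hölder type, connected with Stieltjes integration. Acta Math 67:251–282
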